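# Sharp sample size thresholds for predictive mean matching without positivity in the Gaussian linear model

Claude

*Autonomous unpublished manuscript*

## Abstract

Predicted-to-observed matching (PMM B) has been proposed as a way to integrate probability and non-probability samples without the positivity assumption. We determine how far this can go in a Gaussian linear model with a fixed number of Gaussian covariates and a simple random reference sample. The $n$ donors are selected from $N$ units by an arbitrary ignorable mechanism. The population mean can be estimated consistently, uniformly over mechanisms, if and only if $n/N^{2/3}\to\infty$. An estimator confined to the range of the observed outcomes also needs $n\ge N^{R^2-o(1)}$, where $R^2$ is the largest coefficient of determination allowed. PMM B reaches both exponents, whereas predicted-to-predicted matching needs $n/N\to1$. When the sampling error of the reference sample is negligible and $N^{2/3}\ll n\ll N$, we find the minimax error with its exact constant. For sufficiently large reference samples, PMM B has the best polynomial rate for half-space domain totals among all files of observed values. Its rate for the overall mean can be suboptimal when $R^2>1/2$, and a common offset in the matching repairs this.

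Keywords: data integration, mass imputation, minimax lower bound, non-probability surveys, under-coverage

## 1 Introduction

Registers and volunteer panels often leave out entire parts of a population, and their size alone does not protect against the resulting bias (Meng, 2018). Mass imputation (MI) addresses the problem by predicting the study variable for the units of a probability sample (see Wu, 2022, for a review).

The theory of regression and nearest neighbour (NN) mass imputation has been developed under positivity (Kim et al., 2021; Yang et al., 2021). The recent bias and variance analysis of Liu et al. (2026), for example, assumes independent participation with probabilities bounded away from zero. Chen et al. (2023) discuss remedies for under-coverage, and Ma et al. (2024) give minimax results for outcome-dependent missingness.

Czerniawska et al. (2024) brought predictive mean matching (PMM; Rubin, 1986; Little, 1988) into this setting. Their PMM A matches predictions to predictions, and their PMM B matches predictions to observed outcomes. They replace positivity by qualitative conditions under which suitable donors are eventually found, and they report simulations with deterministic under-coverage. On the other hand, von Hippel (2025) shows by simulation that standard PMM can be badly biased when selection truncates a covariate.

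In this paper we ask what can be guaranteed when nothing is assumed about selection except ignorability. We work in a Gaussian linear model, with $n$ donors from a population of size $N$. Our contributions are the following.

1. We give necessary and sufficient conditions for uniformly consistent estimation of the mean. The critical size is $N^{2/3}$ for unrestricted estimators. It is $N^{\max(2/3,R^2)}$, up to subpolynomial factors, for estimators that stay within the observed range. PMM B attains the latter exponent, so no other distance or assignment of donors can lower it. PMM A needs almost a census.
2. For $N^{2/3}\ll n\ll N$ and negligible design error, we show that the minimax error is that of a normal variable with variance $6\sigma^2N^2/(\pi e n^3)$. Above the threshold for observed values, a modification of PMM B attains it.
3. We find the best polynomial rate at which a file of observed values can estimate all half-space domain totals, provided the design error is of smaller order. PMM B attains this rate. We also locate the exponent of the reference sample size at which its design-based confidence interval breaks down.

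The two PMM estimators differ because PMM B can use a donor's residual to reach a value that no donor's prediction reaches. The exponent $R^2$ measures how far this extrapolation by noise extends. We are not aware of earlier thresholds of this kind for data integration. The power $3/2$ behind our first threshold is known for the smallest singular values of row submatrices (Haddock et al., 2022, Proposition 1). Lemma 1 adapts that bound to a model with an intercept and finds the constant for the mean.

Section 2 gives the notation, algorithms and assumptions. Section 3 states the results and Section 4 illustrates them. Conclusions follow, and the proofs of the theorems are in the Appendix.

## 2 Basic setup

### 2.1 Notation and motivation

Unit $i$ of the population $U=\{1,\dots,N\}$ has covariates $X_i\in\mathbb R^p$ and outcome $Y_i$. We observe $(X_j,Y_j)$ for the donors $j\in S_{\rm NP}$, and $X_i$ for $i$ in the probability sample $S_{\rm P}$. The sample sizes are $n=n_{\rm NP}$ and $n_{\rm P}$, and the samples may overlap. The ordered donor outcomes are $Y_{(1)}<\dots<Y_{(n)}$. We write $Z$ for a standard normal variable, with density $\varphi$ and distribution function $\Phi$.

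The main target is $\mu_y=N^{-1}\sum_{i\in U}Y_i$. An imputed file $z=(z_i)_{i\in S_{\rm P}}$ is also used for domain estimation, so we consider the loss

$$
L(z)=\sup_D\left|\frac1{n_{\rm P}}\sum_{i\in S_{\rm P}}z_i\mathbf 1\{X_i\in D\}-\frac1N\sum_{i\in U}Y_i\mathbf 1\{X_i\in D\}\right|,
$$

where $D$ ranges over all half-spaces and $\mathbb R^p$ itself.

### 2.2 Predictive mean matching algorithms

Let $\hat y_i=\hat\alpha+\hat\beta^TX_i$ be the least squares predictions fitted on $S_{\rm NP}$. Each estimator below is the mean of an imputed file.

- The regression estimator $\hat\mu_{\rm MI}$ uses $z_i=\hat y_i$.
- PMM A, denoted $\hat\mu_{\rm A}$, imputes the mean outcome of the $k$ donors whose predictions are nearest to $\hat y_i$.
- PMM B, denoted $\hat\mu_{\rm B}$, uses $z_i=\psi(\hat y_i)$, where $\psi(s)$ is the mean of the $k$ observed outcomes nearest to $s$.

Ties are resolved towards larger values. The outcomes averaged in $\psi(s)$ form a window $Y_{(j)},\dots,Y_{(j+k-1)}$, which moves one place to the right when $s$ reaches $(Y_{(j)}+Y_{(j+k)})/2$. Thus $\psi$ is a non-decreasing step function.

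We also study the following variant. It applies the idea of calibrated or balanced imputation (Beaumont, 2005; Hasler & Tillé, 2016) to PMM B.

> **Algorithm 1 (PMM B+).**
>
> 1. Compute $\hat\mu_{\rm MI}$ and the PMM B file.
> 2. If $\hat\mu_{\rm B}<\hat\mu_{\rm MI}$, increase $t$ from zero and update the file to $z_i=\psi(\hat y_i+t)$. Carry out simultaneous window moves one at a time. Stop when the file mean first reaches or exceeds $\hat\mu_{\rm MI}$, or when no move remains.
> 3. If $\hat\mu_{\rm B}>\hat\mu_{\rm MI}$, decrease $t$ in the same way.
> 4. Return the file and its mean $\hat\mu_{\rm B+}$.

### 2.3 Comparison with weighting and nearest neighbour approaches

Following Robins et al. (2007), we call an estimator *sample-bounded* if it lies in $[Y_{(1)},Y_{(n)}]$. A file is sample-bounded if all its entries lie in this interval. This covers every hot deck and every fractional donor imputation, however the donors are chosen.

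We call an estimator *residual-blind* if it equals $\sum_{j\in S_{\rm NP}}W_jY_j$, where the weights are non-negative, sum to one, and depend on the outcomes only through $(\hat\alpha,\hat\beta)$. Examples are NN imputation, PMM A, normalised inverse probability weighting and calibration with non-negative normalised weights. PMM B and PMM B+ are sample-bounded, but their weights use the residuals.

### 2.4 Assumptions

- **(A1)** $Y_i=m_i+\varepsilon_i$ with $m_i=\alpha+\beta^TX_i$. All $X_i\sim\mathcal N_p(0,I)$ and $\varepsilon_i\sim\mathcal N(0,\sigma^2)$ are independent. The unknown coefficients satisfy $|\alpha|\le\tau$ and $\|\beta\|\le\tau$. The constants $p\ge1$ and $\sigma,\tau>0$ are fixed.
- **(A2)** $S_{\rm NP}$ has exactly $n$ elements, and $(\varepsilon_i)_{i\in U}$ is independent of $(X_1,\dots,X_N,S_{\rm NP})$.
- **(A3)** $S_{\rm P}$ is a simple random sample without replacement, independent of everything else. As $N\to\infty$, we have $n\to\infty$ and $n_{\rm P}\ge\log N$, while $k$ is fixed.

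For the results on polynomial rates we add one more assumption, in which $R^2=\tau^2/(\tau^2+\sigma^2)$.

- **(B1)** $n=N^{\gamma+o(1)}$ and $n_{\rm P}=N^{\eta+o(1)}$, where $\max(2/3,R^2)<\gamma\le1$ and $0<\eta\le1$. Moreover, $\limsup n/N<1$.

A *scenario* consists of coefficients and a selection mechanism satisfying (A1) and (A2). Suprema of probabilities are taken over scenarios. A statement holds *uniformly* if it holds along every sequence of scenarios. In particular, uniform consistency means that $\sup\mathbb P[|\hat\mu-\mu_y|>\delta]\to0$ for every $\delta>0$.

### 2.5 Discussion regarding the assumptions

Assumption (A2) is ignorability. It permits quotas, cut-offs, zero inclusion probabilities and any dependence between inclusion indicators. The algorithms are invariant under affine changes of the covariates, so they do not use the standardisation in (A1).

In our lower bounds, an estimator may be randomised and may use $\sigma$, $\tau$ and the covariates of the whole population. These bounds therefore apply to every larger model. They come from two examples.

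- **Slab scenarios.** Here $m_i=\theta(1-X_{i1})$ with $\theta\in[\tau/2,\tau]$. The donors are the $n$ units with $X_{i1}$ closest to $1$.
- **Tail scenario.** Here $m_i=\tau X_{i1}$. The donors are the $n$ units with the smallest $X_{i1}$.

## 3 Main results

### 3.1 Consistency under arbitrary ignorable selection

Define

$$
r_N=\frac{N}{n^{3/2}},\qquad \Delta_N=\sigma\sqrt{2\log n}-\tau\sqrt{2\log(N/n)} .
$$

Note that $r_N\to0$ exactly when $n/N^{2/3}\to\infty$, and $\Delta_N\ge0$ exactly when $n\ge N^{R^2}$.

**Theorem 1.** *Assume (A1)–(A3).*

*(a) A uniformly consistent estimator exists if and only if $r_N\to0$. In that case $\hat\mu_{\rm MI}$ is one.*

*(b) A uniformly consistent sample-bounded estimator exists if and only if $r_N\to0$ and $\liminf\Delta_N\ge0$. In that case $\hat\mu_{\rm B+}$ is one.*

*(c) PMM B is uniformly consistent if and only if $r_N\to0$ and $\Delta_N\to\infty$.*

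*(d) A residual-blind estimator can be uniformly consistent only if $\liminf n/N\ge1/2$. PMM A can be uniformly consistent only if $n/N\to1$.*

The proof is in Appendix B.1. The two conditions have different origins. Selection can confine the donors to a slab of width of order $n/N$, which leaves information of order $n(n/N)^2$ about the slope. It can also push their conditional means a distance $\tau\sqrt{2\log(N/n)}$ below the population mean, of which the largest error recovers only $\sigma\sqrt{2\log n}$. In the latter case $Y_{(n)}$ is a maximum of concomitants, of the type studied by Nagaraja and David (1994). The claim about PMM A is an asymptotic counterpart of the example of von Hippel (2025).

**Remark 1.** (Regarding positivity) Positive inclusion probabilities do not remove the second obstacle. Let $m_i=\tau X_{i1}$ and select the $n$ smallest values of $V_i=\lambda X_{i1}+\sqrt{1-\lambda^2}\,\zeta_i$, where $0<\lambda<1$ and the $\zeta_i$ are independent standard normal variables. This is a probit-type mechanism under which every unit can be selected.

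Now $Y_i$ is $\lambda\tau V_i$ plus an independent normal error of variance $\sigma^2+(1-\lambda^2)\tau^2$. Lemma 4(b) applies with these parameters. Hence every sample-bounded estimator tends to $-\infty$ in probability if $n\le N^\gamma$ for some $\gamma<\lambda^2R^2$.

**Remark 2.** (Regarding misspecification) If the regression may be an unknown Lipschitz function of the linear predictor, no estimator is uniformly consistent unless $n/N\to1$. Suppose that $n/N\to f<1$ along a subsequence and take $t>\Phi^{-1}(f)$. Under tail selection, the regressions $\tau x_1$ and $\tau x_1+(x_1-t)_+$ give identical data with probability tending to one, but have different means.

### 3.2 Minimax error for the mean

**Theorem 2.** *Assume (A1)–(A3), $n/N\to0$ and $r_N\to0$, and let*

$$
v_N^2=\frac{6}{\pi e}\,\frac{\sigma^2N^2}{n^3}.
$$

*Then every estimator satisfies, for every $t>0$,*

$$
\liminf_{N\to\infty}\ \sup\mathbb P\big[|\hat\mu-\mu_y|>tv_N\big]\ge2\Phi(-t).
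$$

*If $n_{\rm P}r_N^2\to\infty$, the supremum converges to $2\Phi(-t)$ for $\hat\mu_{\rm MI}$. If in addition $\Delta_N\to\infty$, the same holds for $\hat\mu_{\rm B+}$.*

The proof is in Appendix B.2. Under these conditions, insisting on observed values costs nothing for the overall mean, even in the constant.

### 3.3 Rates for files of observed values

For domains there can be a cost. Under (B1), define

$$
\kappa_1=\frac{3\gamma}{2}-1,\qquad
\kappa_2=\Big(\frac\sigma\tau\sqrt\gamma-\sqrt{1-\gamma}\Big)^2,\qquad
\kappa=\min(\kappa_1,\kappa_2).
$$

Thus $r_N=N^{-\kappa_1+o(1)}$.

**Theorem 3.** *Assume (A1)–(A3) and (B1), and let $\delta>0$.*

*(a) The PMM B and PMM B+ files satisfy $L(z)=O_P(N^{-\kappa+\delta}+n_{\rm P}^{-1/2})$ uniformly. Moreover, $\hat\mu_{\rm B+}-\mu_y=O_P(r_N+n_{\rm P}^{-1/2})$ uniformly.*

*(b) If $\eta>2\kappa$, every sample-bounded file satisfies $\sup\mathbb P[L(z)>N^{-\kappa-\delta}]\to1$.*

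*(c) If $\eta>2\kappa$, then $\sup\mathbb P[|\hat\mu_{\rm B}-\mu_y|>N^{-\kappa-\delta}]\to1$.*

The proof is in Appendix B.3. When $\eta>2\kappa$, parts (a) and (b) show that no donor method improves on the exponent of PMM B for domains. Part (c) shows that PMM B has this same exponent for the overall mean, where PMM B+ does better if $\kappa_2<\kappa_1$.

**Remark 3.** (Regarding the exponents) We have the identity

$$
(\sqrt\gamma-\sqrt{1-\gamma})^2-\kappa_1=\big(\sqrt{\gamma/2}-\sqrt{2(1-\gamma)}\big)^2. \tag{1}
$$

Hence $\kappa=\kappa_1$ for all $\gamma$ when $R^2\le1/2$. If $1/2<R^2<4/5$, then $\kappa_2<\kappa_1$ at $\gamma=4/5$. For a fixed sampling fraction, $\gamma=1$ and $\kappa_2=(1-R^2)/R^2$, which falls below $1/2$ exactly when $R^2>2/3$. Stronger predictors therefore make donor imputation more vulnerable to under-coverage.

### 3.4 Variance estimator

Czerniawska et al. (2024) decompose the variance into a design component $V_1$ and an imputation component $V_2$. They give $n_{\rm P}/n\to0$ as a case in which $V_2$ may be omitted. Under (A3), their estimator of $V_1$ is $\hat V_1=(1-n_{\rm P}/N)s_z^2/n_{\rm P}$, where $s_z^2$ is the sample variance of the file.

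**Theorem 4.** *Assume (A1)–(A3) and (B1), and restrict attention to scenarios with $\|\beta\|\ge\tau/2$. Consider the Wald interval for $\mu_y$ based on $\hat\mu_{\rm B}$ and $\hat V_1$. If $\eta<2\kappa$, its coverage tends uniformly to the nominal level. If $\eta>2\kappa$, its worst-case coverage tends to zero. The same statements hold for PMM B+ with $\kappa_1$ in place of $\kappa$.*

The proof is in Appendix B.4. Since $2\kappa\le3\gamma-2<\gamma$ for $\gamma<1$, the condition $n_{\rm P}/n\to0$ is not enough under arbitrary selection.

## 4 Numerical illustration

Table 1 evaluates the exponents for the overall mean when $\eta=1$. The values come from the formulas above, and no simulation is involved.

*Table 1. An entry $a$ means that the worst-case error is at most $N^{-a+o(1)}$. Entries below $0.5$ are exact. A dash means that uniform consistency fails. The last column refers to a fixed sampling fraction below one.*

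| Estimator | $R^2$ | $\gamma=0.75$ | $\gamma=0.8$ | $\gamma=0.9$ | $\gamma=1$ |
|---|---|---|---|---|---|
| MI | any | 0.125 | 0.200 | 0.350 | 0.500 |
| PMM A | any | – | – | – | – |
| PMM B | $\le0.50$ | 0.125 | 0.200 | 0.350 | 0.500 |
| PMM B | 0.60 | 0.043 | 0.080 | 0.210 | 0.500 |
| PMM B+ | 0.60 | 0.125 | 0.200 | 0.350 | 0.500 |
| PMM B | 0.85 | – | – | 0.007 | 0.176 |
| PMM B+ | 0.85 | – | – | 0.350 | 0.500 |

Theorem 2 can be read as assigning the donors a guaranteed effective size $\sigma^2/v_N^2=\pi en^3/(6N^2)$. For $100{,}000$ donors from a population of ten million, this formula gives about $14$, even though the regression model is correct and selection is ignorable.

## 5 Conclusions

In the Gaussian linear model, a condition on sample size can replace all assumptions on an ignorable selection mechanism. PMM B needs only a power of the population size, and no method that imputes observed values can work with a smaller power. The offset in Algorithm 1 keeps the rate of PMM B for domains and recovers the accuracy of regression imputation for the mean.

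The exponent $R^2$ depends on Gaussian tails, and our upper bounds are proved only for a fixed number of covariates and a simple random reference sample. Theorem 3 determines rates up to factors $N^{o(1)}$. Other tail behaviours, complex designs and the boundary cases of Theorem 4 remain to be studied.

# Appendix

## A Auxiliary results

Assumptions (A1)–(A3) are in force throughout. "With high probability" means with probability tending to one. Stochastic bounds are uniform unless a scenario is specified. Let $\mathcal F$ be generated by all covariates, both index sets and any randomisation used by the estimator. Given $\mathcal F$, the errors are independent $\mathcal N(0,\sigma^2)$ variables.

We use three standard facts.

- **(F1)** Let $N_B$ count the population units in a slab $B=\{x:|a+u^Tx|\le t\}$. With high probability, all slabs satisfy $N_B\le N\,\mathbb P[X\in B]+C_p\sqrt{N_B\log N}$. This is the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1).
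- **(F2)** For an i.i.d. sample of size $M$ and a square-integrable $g$, the sample mean of $g\mathbf 1\{X\in D\}$ differs from its expectation by a quantity whose supremum over half-spaces $D$ has expectation at most $C_p(\mathbb Eg^2/M)^{1/2}$ (van der Vaart & Wellner, 1996, Theorems 2.6.7 and 2.14.1). This applies to both $U$ and $S_{\rm P}$.
- **(F3)** For fixed $k$, the $k$th largest of $M$ independent standard normal variables is $\sqrt{2\log M}+o_P(1)$. In particular, $\max_{i\in U}(\|X_i\|+|Y_i|)=O_P(\sqrt{\log N})$.

### A.1 Regression on an arbitrary subset

Let $G_S=\sum_{j\in S}(1,X_j^T)^T(1,X_j^T)$.

**Lemma 1.** *Suppose that $n/\log N\to\infty$.*

*(a) With high probability, $\lambda_{\min}(G_S)\ge r_N^{-2}/512$ for all $S\subseteq U$ of size $n$.*

*(b) If $n/N\to0$, then $\max_{|S|=n}\sigma^2(G_S^{-1})_{11}\le(1+o_P(1))v_N^2$.*

*Proof.* For given $(a,u)$, let $t_j$ be the $j$th smallest of the values $|a+u^TX_i|$, $i\in U$. The quadratic form of $G_S$ at $(a,u)$ is at least $\sum_{j\le n}t_j^2$. Put $P_{a,u}(t)=\mathbb P[|a+u^TX|\le t]$ and fix $\delta\in(0,1)$. By (F1), with high probability,

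$$
P_{a,u}(t_j)\ge(1-\delta)j/N\quad\text{for all }(a,u)\text{ and all }j\ge\delta n. \tag{2}
$$

Since $x\varphi(x)\le\varphi(1)$, the density of $a+u^TX$ at $y$ is at most $\varphi(1)/|a-y|$ when $u\ne0$. Therefore, for every $u$,

$$
P_{a,u}(t)\le\frac{2t\varphi(1)}{|a|-t}\qquad(0\le t<|a|). \tag{3}
$$

(a) For a unit vector $(a,u)$ we have $P_{a,u}(t)\le4t$. Indeed, if $\|u\|\ge2^{-1/2}$, the density is below one. Otherwise $|a|\ge2^{-1/2}$, and we use (3) for $t\le1/4$ and the trivial bound for $t>1/4$. Now (2) with $\delta=1/2$ gives $t_j\ge n/(16N)$ for $j\ge n/2$. Summing the squares proves (a).

(b) We have $1/(G_S^{-1})_{11}=\min_u\sum_{j\in S}(1+u^TX_j)^2$, so take $a=1$. For $\delta n\le j\le n$, (2) and (3) show that either $t_j>\delta$ or

$$
t_j\ge\frac{(1-\delta)^2j}{2\varphi(1)N}.
$$

Since $n/N\to0$, the displayed bound eventually holds in both cases. Summing gives

$$
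\frac1{(G_S^{-1})_{11}}\ge(1-\delta)^4(1-\delta^3-o(1))\frac{n^3}{12\varphi(1)^2N^2}.
$$

Finally, $12\varphi(1)^2=6/(\pi e)$ and $\delta$ is arbitrary. ∎

Given $\mathcal F$, the least squares error is centred normal with covariance $\sigma^2G_{S_{\rm NP}}^{-1}$. Also, $\mu_y=\alpha+O_P(N^{-1/2})$. Hence, whenever $r_N\to0$,

$$
|\hat\alpha-\alpha|+\|\hat\beta-\beta\|=O_P(r_N),\qquad
\hat\mu_{\rm MI}-\mu_y=\hat\alpha-\alpha+O_P(n_{\rm P}^{-1/2}). \tag{4}
$$

### A.2 Distances to observed outcomes

Let $d(s)$ be the distance from $s$ to its $k$th nearest observed outcome. The function $d$ is 1-Lipschitz, and $|\psi(s)-s|\le d(s)$.

**Lemma 2.** *On the event that at least $M\ge k$ donors satisfy $|m_j-a|\le b$, we have, for every $\mathcal F$-measurable $s$ and every $h>0$,*

$$
\mathbb P[d(s)>h\mid\mathcal F]\le k\exp\Big\{-\frac{hM}{k\sigma}\varphi\Big(\frac{|s-a|+b+h}{\sigma}\Big)\Big\}, \tag{5}
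$$

$$
\mathbb E[\min\{1,d(s)\}\mid\mathcal F]\le C\min\Big\{1,\frac1M\exp\frac{(|s-a|+b+1)^2}{2\sigma^2}\Big\}, \tag{6}
$$

*where $C$ depends only on $k$ and $\sigma$.*

*Proof.* Each of these donors has an outcome within $h$ of $s$ with conditional probability at least $(2h/\sigma)\varphi((|s-a|+b+h)/\sigma)$. Split them into $k$ groups of size at least $M/(2k)$. If $d(s)>h$, some group contains no such outcome. A union bound gives (5), and integration over $0<h<1$ gives (6). ∎

Put $b_N=\tau\sqrt{2\log(4N/n)}$. Since $\mathbb P[|Z|>x]\le e^{-x^2/2}$, the number of units with $|m_i-\alpha|>b_N$ has mean and variance at most $n/4$. By Chebyshev's inequality, with high probability and for every mechanism,

$$
\text{at least }n/2\text{ donors satisfy }|m_j-\alpha|\le b_N. \tag{7}
$$

Define

$$
I_N=\mathbb E\Big[(1+\tau|Z|)\min\Big\{1,\frac1n\exp\frac{(\tau|Z|+b_N+1)^2}{2\sigma^2}\Big\}\Big].
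$$

**Lemma 3.** *Suppose that $r_N\to0$ and $\Delta_N\to\infty$. Then $I_N\to0$, and $d(\alpha+s)=o_P(1)$ for every fixed $s$. The PMM B file satisfies*

$$
\frac1{n_{\rm P}}\sum_{i\in S_{\rm P}}|z_i-m_i|=O_P(I_N+r_N). \tag{8}
$$

*Proof.* We have $b_N\le\sigma\sqrt{2\log n}-\Delta_N+\tau\sqrt{2\log4}$. For fixed $s$ and large $N$, it follows that $|s|+b_N+1\le\sigma(\sqrt{2\log n}-1)$. Thus $n^{-1}\exp\{(|s|+b_N+1)^2/(2\sigma^2)\}\to0$. Dominated convergence gives $I_N\to0$, while (6) and (7) give $d(\alpha+s)=o_P(1)$.

On the event $d(\alpha)\le1$, the Lipschitz property implies

$$
d(\alpha+s)\le(1+|s|)\min\{1,d(\alpha+s)\}\quad\text{for all }s. \tag{9}
$$

Take $s=\beta^TX_i$ and apply (6) to the right-hand side, on the event (7). The resulting bound increases with $|s|$, and $|\beta^TX_i|$ is stochastically at most $\tau|Z|$. Markov's inequality gives $n_{\rm P}^{-1}\sum_{i\in S_{\rm P}}d(m_i)=O_P(I_N)$. Finally,

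$$
|z_i-m_i|\le d(m_i)+2|\hat y_i-m_i|,
$$

so (8) follows from (4). ∎

We record the consequences for PMM B+. Let $\Pi$ be the projection onto the interval between the mean of the $k$ smallest outcomes and the mean of the $k$ largest. One window move changes the file mean by at most $(Y_{(n)}-Y_{(1)})/n_{\rm P}$. Therefore, for any $n$,

$$
\hat\mu_{\rm B+}=\Pi\hat\mu_{\rm MI}+O_P(\sqrt{\log N}/n_{\rm P}), \tag{10}
$$

and the remainder is $O_P(n_{\rm P}^{-1/2})$ by (A3).

Under the conditions of Lemma 3, $d(\alpha\pm2)\le1$ with high probability. Then the interval contains $[\alpha-1,\alpha+1]$, so $\Pi$ can be omitted from (10). All moves in Algorithm 1 have the same direction. The mean absolute difference between the two files is therefore $|\hat\mu_{\rm B+}-\hat\mu_{\rm B}|$. Since $\hat\mu_{\rm B}-\hat\mu_{\rm MI}=O_P(I_N+r_N)$ by (4) and (8), the PMM B+ file satisfies

$$
\frac1{n_{\rm P}}\sum_{i\in S_{\rm P}}|z_i-m_i|=O_P\big(I_N+r_N+\sqrt{\log N}/n_{\rm P}\big). \tag{11}
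$$

### A.3 The range of the donors

**Lemma 4.** *Suppose that $n/N\to0$, and put $x_N=\sqrt{2\log(N/n)}$.*

*(a) Uniformly, $Y_{(n-k+1)}\ge\alpha+\Delta_N-o_P(1)$ and $Y_{(k)}\le\alpha-\Delta_N+o_P(1)$.*

*(b) In the tail scenario, $\max_{j\in S_{\rm NP}}m_j\le-\tau x_N+o_P(1)$ and $Y_{(n)}\le\Delta_N+o_P(1)$.*

*If only $\limsup n/N<1$ is assumed, then $Y_{(n)}\le\Delta_N+O_P(1)$ in the tail scenario.*

*Proof.* For (a), apply (F3) to the errors of $\lceil n/2\rceil$ donors from (7), and note that $b_N=\tau x_N+o(1)$.

For (b), Mills' ratio gives $N\Phi(-x_N+\delta)/n\to\infty$ for each $\delta>0$. With high probability, more than $n$ units have $X_{i1}\le-x_N+\delta$. This proves the first bound. Adding the largest of the $n$ donor errors proves the second.

If $n/N\to f\in(0,1)$, both $x_N$ and $\max_{j\in S_{\rm NP}}m_j$ are bounded in probability. The last claim follows by passing to subsequences. ∎

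**Lemma 5.** *Consider the tail scenario with $r_N\to0$, and let $w\in\mathbb R$. Let $g_N$ be random non-decreasing functions with $\sup g_N\le w+o_P(1)$, such that $g_N(s)\to s$ in probability for every $s<w$. Then*

$$
\frac1{n_{\rm P}}\sum_{i\in S_{\rm P}}g_N(\hat y_i)\le\mathbb E\min(\tau Z,w)+o_P(1),
$$

*and the expectation is strictly negative.*

*Proof.* Fix $T>|w|$. Monotonicity and convergence on finite grids in $[-T,w)$ give $g_N(s)\le\min\{\max(s,-T),w\}+o_P(1)$ simultaneously for all $s$. The bounding function is 1-Lipschitz, so (4) allows us to replace $\hat y_i$ by $m_i$ in its average. Apply the law of large numbers and let $T\to\infty$. Finally, $\mathbb E\min(\tau Z,w)=-\mathbb E(\tau Z-w)_+<0$. ∎

## B Main results

### B.1 Proof of Theorem 1

**(a)** Sufficiency follows from (4). For necessity, consider the slab scenarios with $n/N\to0$. For each fixed $x\in(0,1]$, Chebyshev's inequality for binomial counts shows that the $\lceil xn\rceil$th smallest value of $|1-X_{i1}|$ is $(1+o_P(1))xn/(2\varphi(1)N)$. Upper and lower Riemann sums then give

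$$
J:=\sum_{j\in S_{\rm NP}}(1-X_{j1})^2=(1+o_P(1))\frac{n^3}{12\varphi(1)^2N^2}. \tag{12}
$$

The law of the variables generating $\mathcal F$ does not depend on $\theta$. Given $\mathcal F$, the outcomes are equivalent to

$$
\hat\theta=J^{-1}\sum_{j\in S_{\rm NP}}(1-X_{j1})Y_j\sim\mathcal N(\theta,\sigma^2/J) \tag{13}
$$

together with an independent residual vector whose law is free of $\theta$.

If $r_N$ is bounded away from zero along a subsequence, then $n/N\to0$ along it, and $J\le C$ with high probability for some constant $C$. Any test of $\theta=\tau/2$ against $\theta=\tau$ then has error probabilities summing to at least $2\Phi(-\tau\sqrt C/(4\sigma))-o(1)$. Since $\mu_y=\theta+o_P(1)$, uniform consistency is impossible.

In view of (a), we assume $r_N\to0$ in the remaining parts.

**(b)** For sufficiency, pass to a subsequence with $n/N\to f$. If $f>0$, then $\Delta_N\to\infty$ and $\Pi$ can be omitted from (10). If $f=0$, Lemma 4(a) gives $\Pi\alpha=\alpha+o_P(1)$. As $\Pi$ is 1-Lipschitz, (4) and (10) prove consistency in both cases.

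Conversely, suppose that $\Delta_N\le-\delta<0$ along a subsequence. Then $n/N\to0$ along it. In the tail scenario, Lemma 4(b) shows that every sample-bounded estimator is at most $-\delta+o_P(1)$, whereas $\mu_y=o_P(1)$.

**(c)** Sufficiency follows from Lemma 3. By (b), it remains to consider a subsequence with $\Delta_N\to w\in[0,\infty)$. Along it $n/N\to0$. Take the tail scenario, in which $\sup\psi\le w+o_P(1)$ by Lemma 4(b).

Fix $s<w$ and $0<\delta<(w-s)/2$. By (7) and Lemma 4(b), with high probability at least $n/2$ donors satisfy $|m_j+\tau x_N|\le\delta$. Apply (5) with $a=-\tau x_N$ and $b=h=\delta$. For large $N$,

$$
|s-a|+2\delta=\sigma\sqrt{2\log n}-(\Delta_N-s-2\delta),
$$

and the term in parentheses has a positive limit. The right-hand side of (5) therefore tends to zero. Thus $\psi(s)\to s$ in probability, and Lemma 5 with $g_N=\psi$ shows that $\hat\mu_{\rm B}$ is inconsistent.

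**(d)** Take the tail scenario and a subsequence with $n/N\to f<1$. Given $\mathcal F$, the least squares residuals are centred normal and independent of $(\hat\alpha,\hat\beta)$. Every residual-blind estimator therefore satisfies

$$
\mathbb P\Big[\hat\mu\le\sum_{j\in S_{\rm NP}}W_j\hat y_j\Big]\ge\frac12. \tag{14}
$$

If $f=0$, then $\max_{j\in S_{\rm NP}}\hat y_j\to-\infty$ in probability. This follows from Lemma 4(b) and the fact that $\sum_{j\in S_{\rm NP}}(\hat y_j-m_j)^2\sim\sigma^2\chi^2_{p+1}$.

If $f>0$, then (4) and (F3) give $\max_{i\in U}|\hat y_i-m_i|=o_P(1)$. Hence $\max_{j\in S_{\rm NP}}\hat y_j\to w=\tau\Phi^{-1}(f)$ in probability. Together with (14), these limits prove inconsistency whenever $f<1/2$.

For PMM A and $0<f<1$, let $g_N(s)$ be the mean of the $k$ donor predictions nearest to $s$. Then $\sum_jW_j\hat y_j=n_{\rm P}^{-1}\sum_{i\in S_{\rm P}}g_N(\hat y_i)$. Every fixed open interval below $w$ contains at least $k$ donor predictions with high probability. Lemma 5 therefore applies, and (14) again gives inconsistency. ∎

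### B.2 Proof of Theorem 2

Take the slab scenarios with $\theta$ uniformly distributed on $[\tau/2,\tau]$. Condition on $\mathcal F$ and on the residual vector accompanying (13). An estimator is then a function $T(\hat\theta)$. With $v=\sigma/\sqrt J$, the conditional probability that $|T-\theta|\le h$ is

$$
\frac2\tau\int_{\mathbb R}\int_{\tau/2}^{\tau}\mathbf 1\{|T(y)-\theta|\le h\}\,\frac1v\varphi\Big(\frac{y-\theta}{v}\Big)\,d\theta\,dy .
$$

The inner integral is at most $2\Phi(h/v)-1$. Values of $y$ farther than $\sqrt v$ from $[\tau/2,\tau]$ contribute at most $2\Phi(-v^{-1/2})$ in total. Hence the probability is at most

$$
(1+4\sqrt v/\tau)\{2\Phi(h/v)-1\}+2\Phi(-v^{-1/2}).
$$

By (12), $v/v_N\to1$ in probability, and $v_N\to0$. Take $h=t'v_N$ with $t'>t$. By bounded convergence, the unconditional probability has upper limit at most $2\Phi(t')-1$. Moreover, $\mu_y-\theta=O_P(N^{-1/2})=o_P(v_N)$. Letting $t'\downarrow t$ proves the lower bound.

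If $n_{\rm P}r_N^2\to\infty$, then (4) gives $\hat\mu_{\rm MI}-\mu_y=\hat\alpha-\alpha+o_P(v_N)$. Given $\mathcal F$, the leading term is centred normal. Its variance is at most $(1+o_P(1))v_N^2$ by Lemma 1(b), which proves attainment. When $\Delta_N\to\infty$, (10) without $\Pi$ transfers the result to PMM B+. ∎

### B.3 Proof of Theorem 3

Put $\rho=\sigma/\tau$, $c=\sqrt{1-\gamma}$ and $u_*=\rho\sqrt\gamma-c$. Since $\gamma>R^2$, we have $u_*>0$. Also, $\kappa_2=u_*^2$ and $\Delta_N=\tau(u_*+o(1))\sqrt{2\log N}$. In particular, Lemma 3 applies.

**(a)** Substitute $|Z|=u\sqrt{2\log N}$ in $I_N$. The range $u>1$ contributes at most $N^{-1+o(1)}$. Uniformly on $[0,1]$, the integrand, including the density, is $N^{-F(u)+o(1)}$, where

$$
F(u)=u^2+\big(\gamma-(u+c)^2/\rho^2\big)_+ .
$$

If $\rho\le1$, then $F$ is concave on $[0,u_*]$ and increasing afterwards. Its values at the endpoints satisfy

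$$
F(0)=u_*(u_*+2c)/\rho^2\ \ge\ u_*^2=F(u_*), \tag{15}
$$

so $F\ge\kappa_2$. If $\rho>1$, then $F$ is at least the corresponding function for $\rho=1$. The minimum of that function is $(\sqrt\gamma-c)^2$, which is at least $\kappa_1$ by (1). In both cases $I_N\le N^{-\kappa+o(1)}$.

By (F2),

$$
L(z)\le\frac1{n_{\rm P}}\sum_{i\in S_{\rm P}}|z_i-m_i|+O_P(n_{\rm P}^{-1/2}).
$$

The bounds on $L$ now follow from (8) and (11). The bound for $\hat\mu_{\rm B+}$ follows from (4) and (10).

**(b)** Suppose first that $\kappa=\kappa_1$. Since $\kappa<\eta/2\le1/2$, we have $\gamma<1$. The loss $L$ is at least the absolute error of the file mean, so the claim follows from Theorem 2 on letting $t\downarrow0$.

Otherwise $\kappa=\kappa_2$. Take the tail scenario and fix $\kappa<\kappa'<\min(\kappa+\delta,\eta/2)$. Put $T_N=\tau\sqrt{2\kappa'\log N}$. By Lemma 4,

$$
Y_{(n)}\le T_N-1\quad\text{with high probability}. \tag{16}
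$$

The half-space $D=\{x:\tau x_1>T_N\}$ has probability $N^{-\kappa'+o(1)}$. On the event (16), every sample-bounded file has $z_i\le m_i-1$ whenever $X_i\in D$. Applying (F2) to $m-1$ on $S_{\rm P}$ and to $Y$ on $U$ gives

$$
L(z)\ge\mathbb P[X\in D]-O_P(n_{\rm P}^{-1/2}).
$$

This exceeds $N^{-\kappa-\delta}$ with high probability.

**(c)** The case $\kappa=\kappa_1$ again follows from Theorem 2. Suppose that $\kappa=\kappa_2<\kappa_1$, so that $\rho<1$ by (1). Take the tail scenario. We must show that matching errors elsewhere do not cancel the loss in the upper tail.

*Reduction to an integral.* Let $q$ be the $\mathcal N(0,\tau^2)$ density. The function $x\mapsto\psi(\hat\alpha+\hat\beta^Tx)$ is a constant plus a positive combination of half-space indicators. Their total weight is at most $Y_{(n)}-Y_{(1)}=O_P(\sqrt{\log N})$. By (4), the total variation distance between $\mathcal N(\hat\alpha,\|\hat\beta\|^2)$ and $\mathcal N(0,\tau^2)$ is $O_P(r_N)$. Hence (F2) gives

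$$
\hat\mu_{\rm B}-\mu_y=\int\psi(s)q(s)\,ds+O_P\big(\sqrt{\log N}\,(r_N+n_{\rm P}^{-1/2})\big). \tag{17}
$$

Let $H(s)$ be the mean squared distance from $s$ to its $k$ nearest observed outcomes. This function is continuous and piecewise quadratic, with $H'(s)=2\{s-\psi(s)\}$ except at finitely many points. Since $\int sq(s)\,ds=0$ and $q'(s)=-sq(s)/\tau^2$, integration by parts yields

$$
\int\psi(s)q(s)\,ds=-\frac1{2\tau^2}\int sH(s)q(s)\,ds. \tag{18}
$$

*The positive half-line.* The event (16) has high probability for every fixed $\kappa'>\kappa$. On it, $H(s)\ge1$ for $s>T_N$, so

$$
\int_0^\infty sH(s)q(s)\,ds\ge N^{-\kappa'+o(1)}. \tag{19}
$$

*The negative half-line.* Take $c'>c$ close to $c$, and put $\gamma'=1-c'^2<\gamma$ and $a=-\tau c'\sqrt{2\log N}$. With high probability, fewer than $n$ units have $m_i\le a+1$, so all of them are donors. Also with high probability, at least $N^{\gamma'-o(1)}$ of them satisfy $|m_i-a|\le1$.

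On the event $d(0)\le1$, (9) gives $H(s)\le(1+|s|)^2\min\{1,d(s)\}$. Apply (6) to these donors and substitute $s=-\tau u\sqrt{2\log N}$. As in (a), Markov's inequality gives

$$
\int_{-\infty}^0|s|H(s)q(s)\,ds=O_P\big(N^{-\min\{1,\ \inf_{u\ge0}F_-(u)\}+o(1)}\big),
$$

where $F_-(u)=u^2+\big(\gamma'-(u-c')^2/\rho^2\big)_+$.

For $c'$ close to $c$ we have $\rho\sqrt{\gamma'}>c'$. Then $F_-$ is concave on $[0,\rho\sqrt{\gamma'}+c']$ and increasing afterwards, so

$$
\inf_{u\ge0}F_-(u)=\min\big\{\gamma'-c'^2/\rho^2,\ (\rho\sqrt{\gamma'}+c')^2\big\}.
$$

As $c'\downarrow c$, the first term tends to $F(0)$, which exceeds $\kappa$ by (15) because $\rho<1$. The second term also exceeds $\kappa$ for $c'$ close to $c$. If $c>0$, this follows by continuity. If $c=0$, it follows from

$$
\rho\sqrt{1-c'^2}+c'\ge\rho(1-c'^2)+c'>\rho=u_*.
$$

The integral over the negative half-line is therefore $O_P(N^{-\kappa''})$ for some $\kappa''>\kappa$.

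Finally, choose $\kappa<\kappa'<\min(\kappa'',\kappa+\delta,\kappa_1,\eta/2)$. By (17)–(19), $\hat\mu_{\rm B}-\mu_y<-N^{-\kappa-\delta}$ with high probability. ∎

### B.4 Proof of Theorem 4

Consider PMM B with $\eta<2\kappa$, or PMM B+ with $\eta<2\kappa_1$. In either case $n_{\rm P}/N\to0$. For PMM B, use (8) and the bound on $I_N$ from Appendix B.3. For PMM B+, use (4) and (10). In both cases,

$$
\sqrt{n_{\rm P}}\,(\hat\mu-\mu_y)=n_{\rm P}^{-1/2}\sum_{i\in S_{\rm P}}\beta^TX_i+o_P(1),
$$

and the leading term is exactly $\mathcal N(0,\|\beta\|^2)$. By (F3), (8) and (11), both files satisfy

$$
\frac1{n_{\rm P}}\sum_{i\in S_{\rm P}}(z_i-m_i)^2\le O_P(\sqrt{\log N})\,\frac1{n_{\rm P}}\sum_{i\in S_{\rm P}}|z_i-m_i|=o_P(1).
$$

Thus $n_{\rm P}\hat V_1=\|\beta\|^2+o_P(1)$, and Slutsky's lemma gives the nominal coverage.

In the remaining cases, (F3) shows that the interval has length $O_P(\sqrt{\log N/n_{\rm P}})$, which is $O_P(N^{-\eta/2+o(1)})$. Along suitable scenarios, with high probability, the error of PMM B exceeds $N^{-\kappa-\delta}$ by Theorem 3(c). Likewise, the error of PMM B+ exceeds $N^{-\kappa_1-\delta}$ by Theorem 2, which applies because $\eta>2\kappa_1$ forces $\gamma<1$. Both lower bounds use only slab and tail scenarios, for which $\|\beta\|\ge\tau/2$. For small $\delta$, the error is of larger order than the length of the interval, so the coverage tends to zero. ∎
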